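\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{Greedy Pricing with Demand Covariates:\\ A Proof without Concentration Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces an unknown linear demand function that depends on the price and on observable covariates. The greedy iterated least squares (GILS) policy refits this function after every period and charges the price that is best for the fit. \citet{QB} proved that, when mean demand at an incumbent price is known, the expected regret of GILS over $T$ periods is at most $C\log T$ for large $T$, with an explicit constant $C$. Their argument rests on a matrix Chernoff bound for the smallest eigenvalue of the Gram matrix.

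We prove the same theorem by telescoping a single potential function. The proof uses the rank-one update formulas for the inverse and the determinant, and it involves no tail probability. It applies to the unmodified policy and asks only that the demand shocks have finite variance. It also gives a bound for every horizon, with a leading constant smaller than $C$.

\medskip\noindent\emph{Key words:} dynamic pricing, greedy policy, least squares, potential function
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who does not know the demand for a product learns about it from the prices it charges. The most direct way to use this information is to estimate demand by least squares and then price as if the estimate were exact. This is the GILS policy. It can fail, because the prices may settle at a level where new sales data no longer correct the estimate. \citet{QB} identified a setting in which it succeeds: demand depends on random covariates, and the seller knows the mean demand at an incumbent price. Their main result, Theorem~2 of their paper, bounds the regret of GILS by $C\log T$.

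Their proof begins with two short computations. The pricing error is controlled by the estimation error, and each new regressor has a conditional second moment bounded from below. The real work is to deduce that the estimation error is small. To do so they apply the matrix Chernoff inequality of \citet{Tropp}, which relies on Lieb's concavity theorem, to show that the smallest eigenvalue of the Gram matrix grows linearly with high probability. They then bound the error separately on this event and on its complement.

In this paper we keep the two computations and replace the rest by one telescoping sum. Let $P_t$ be the inverse of the Gram matrix after adding a multiple of the identity. \emph{On average, each greedy period lowers $P_t$ by at least a fixed multiple of $P_t^2$, and $P_t^2$ is the matrix that controls the squared estimation error.} The errors can therefore be summed directly, with no need to know the smallest eigenvalue at any particular time. The proof uses only linear algebra and conditional expectation.

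\subsection{Organization of the paper}

Section~\ref{sec:lit} discusses earlier work and the origin of our tools. Section~\ref{sec:model} sets up the model, Section~\ref{sec:regret} states the result, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:ext} treats dependent data and explains a misprint in a hypothesis of the original paper.

\section{Related Literature}\label{sec:lit}

\citet{LR} showed that iterated least squares can be inconsistent. For pricing, \citet{dBZ} and \citet{KZ} studied this failure and repaired it by forcing the prices to vary.

The closest work to ours is \citet{QB}, from which we take the model, the policy and the theorem. The two estimates in our Lemma~\ref{lem:pricing} are also theirs, and we prove them again in full. We know of no other proof written for this theorem. Later analyses of greedy contextual bandits, such as \citet{Kannan} and \citet{BBK}, also pass through concentration of the smallest eigenvalue. In adaptive control with finite-variance noise, \citet{Liu} gets by with a polynomial tail bound for the Gram matrix, and again splits the error over a good and a bad event. One could likewise put a weaker tail bound into the argument of \citet{QB}. That would change the tool and keep all the steps, whereas we remove both the tail bound and the splitting.

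Logarithmic regret is known in other pricing models as well. \citet{XW} obtain it under binary feedback with no eigenvalue condition, for instance by the online Newton step, whose analysis also telescopes. \citet{WTL} obtain it when the price coefficient is known. These results do not cover GILS, which estimates the price coefficient without regularization and then projects in the Euclidean norm.

Both parts of our potential are classical. The recursion for the quadratic form of the noise in the inverse Gram matrix, together with its log-determinant bound, appears in \citet{LW}. Such recursions bound cumulative prediction errors in adaptive control \citep{Guo} and in online regression \citep{AW,Vovk}; see \citet{CVA} for related sums with other powers of the Gram matrix. Following the trace of an inverse through rank-one updates is the barrier method of \citet{BSS}, which \citet{SV} applied to random vectors. Our contribution is to add these two potentials and to observe that the expected decrease of their sum pays for the error of the unregularized, projected estimate. The link is inequality \eqref{eq:error}, which holds on every sample path.

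\section{Problem Formulation}\label{sec:model}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $A\succeq B$ means that $A-B$ is positive semidefinite.

\subsection{Model Setting}

In period $t=1,2,\dots$ the seller sees covariates $x_t\in\reals^m$, where $m\ge1$, picks a price $p_t\in[l,u]$, and observes the demand
\begin{equation}\label{eq:demand}
D_t=a'+\beta(p_t-p_0)+\gamma^\top x_t+\ep_t=a'+\theta^\top z_t+\ep_t,
\qquad \theta=\binom{\beta}{\gamma},\quad z_t=\binom{p_t-p_0}{x_t}.
\end{equation}
The incumbent price $p_0$ and its mean demand $a'$ are known. The unknown parameter $\theta$ has dimension $d=m+1$ and belongs to the compact convex set
\[
\Theta=\{(b,g)\in\reals\times\reals^m:\ b_{\min}\le b\le b_{\max},\ \|g\|\le r_{\max}\},\qquad b_{\max}<0 .
\]

Let $\cF_t$ be generated by $(x_s,p_s,\ep_s)_{s\le t}$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The covariates are identically distributed, and $x_t$ is independent of $\cF_{t-1}$. They have mean zero, satisfy $\|x_t\|_\infty\le x_{\max}$, and have a positive definite covariance matrix $\Sigma$ with unit diagonal. The shock $\ep_t$ is independent of $(\cF_{t-1},x_t,p_t)$ and has mean zero and variance $\sigma^2\in(0,\infty)$. We let $\rho$ be the diameter of $\Theta$ and put
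\[
R=\max_{p\in[l,u]}(p-p_0)^2+m\,x_{\max}^2,\qquad\text{so that }\|z_t\|^2\le R .
\]

Under a parameter $\vartheta=(b,g)\in\Theta$, the expected revenue $p\,[a'+b(p-p_0)+g^\top x]$ is largest at
\begin{equation}\label{eq:price}
p^*(\vartheta,x)=\frac{a'+g^\top x}{-2b}+\frac{p_0}{2}.
\end{equation}
As in \citet{QB}, this price is assumed to lie in $[l,u]$ for every $\vartheta\in\Theta$ and every possible $x$, and the incumbent price is assumed to be separated from the mean optimal prices.

\begin{assumption}\label{ass:sep}
There is $\delta_0>0$ such that $|a'/(-b)-p_0|\ge\delta_0$ for all $b\in[b_{\min},b_{\max}]$.
\end{assumption}

\begin{remark}\label{rem:sep}
The inequality that \citet{QB} state and use in their proof is $|a'/(-2b)-p_0/2|\ge\delta_0$ for all such $b$. It implies Assumption~\ref{ass:sep} with a factor of two to spare. They present it as a consequence of a condition on the endpoints in which $b_{\min}$ and $b_{\max}$ are interchanged by misprint. With the endpoints in the right order, that condition is Assumption~\ref{ass:sep}; see Appendix~\ref{app:sep}. Our theorem covers both formulations with the same $\delta_0$.
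\end{remark}

\subsection{Pricing Policies and Performance Metric}

A policy selects $p_t$ from the past observations and $x_t$. Its regret is the expected revenue it loses against a seller who knows $\theta$. Revenue is quadratic in the price with leading coefficient $\beta$, so the regret over $T$ periods is
\begin{equation}\label{eq:regret}
\Delta_\theta(T)=|\beta|\sum_{t=1}^T\E\big[(p_t-p^*(\theta,x_t))^2\big].
\end{equation}

\subsection{Greedy Iterated Least Squares (GILS)}

The first $d$ prices are chosen in $[l,u]$ by any rule, possibly randomized. For $t\ge d$, GILS computes
\[
\widehat\theta_t\in\arg\min_{v\in\reals^d}\sum_{s=1}^t(D_s-a'-v^\top z_s)^2,
\qquad
\vartheta_t=\arg\min_{\vartheta\in\Theta}\|\vartheta-\widehat\theta_t\|,
\]
and charges $p_{t+1}=p^*(\vartheta_t,x_{t+1})$. If the least squares solution is not unique, any measurable choice will do. Thus we need neither the linear independence of the initial observations nor the density for the covariates that the original paper assumes.

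\section{Analysis of the Regret}\label{sec:regret}

\citet{QB} call a policy asymptotically optimal if its regret is $O(\log T)$. The name refers to a lower bound of this order for Gaussian shocks, which they deduce from \citet{KZ}. Our subject is the upper bound.

\subsection{Greedy Policy Has Logarithmic Regret}

The constants of the original theorem are
\[
K_0=\frac{a'^2+(r_{\max}^2+b_{\min}^2)\lmax(\Sigma)}{4b_{\max}^4},
\qquad
\lambda_0=\min\left\{\frac{\delta_0^2}{2},\ \frac{\delta_0^2b_{\max}^2}{r_{\max}^2},\ \frac{\lmin(\Sigma)}{2}\right\},
\]
where the middle entry is dropped if $r_{\max}=0$, and
\[
C=\frac{4|b_{\min}|K_0\sigma^2}{\lambda_0^2}\,B,
\qquad
B=\frac{p_0^2}{2}+\frac{a'^2+m\,r_{\max}^2x_{\max}^2}{b_{\max}^2}+m .
\]

\begin{theorem}[Regret of GILS]\label{thm:main}
In the model of Section~\ref{sec:model}, for all $\theta\in\Theta$, $T\ge1$ and $\eta>0$, the regret of GILS satisfies
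\begin{equation}\label{eq:main}
\Delta_\theta(T)\le|\beta|\,d\left[(u-l)^2+\frac{4(1+\eta)^2K_0}{\lambda_0}
\left(\frac{R\rho^2}{\eta^2}+\sigma^2\log\Big(1+\frac{\eta T}{d}\Big)\right)\right].
\end{equation}
In particular, $\Delta_\theta(T)\le C\log T$ for all sufficiently large $T$.
\end{theorem}

The last sentence is Theorem~2 of \citet{QB}. The proof is in Appendix~\ref{app:proofs}.

\begin{remark}
The parameter $\eta$ belongs to the analysis only, and $\eta=1$ already gives the order $\log T$. Letting $T\to\infty$ and then $\eta\to0$ gives
\[
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\frac{\Delta_\theta(T)}{\log T}\le\frac{4|b_{\min}|K_0\sigma^2\,d}{\lambda_0}.
\]
This constant is smaller than $C$ and has one power of $1/\lambda_0$ in place of two.
\end{remark}

\subsection{Covariates Need Not Be Informative}

Theorem~\ref{thm:main} allows $\gamma=0$, so it also gives the corollary that \citet{QB} draw from their theorem.

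\begin{corollary}
In the model of Section~\ref{sec:model}, GILS has regret $O(\log T)$ when the covariates have no effect on demand.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:conclusion}

Regret depends only on the sum of the estimation errors, and for GILS this sum can be bounded without bounding its terms one at a time. The original proof does yield two by-products that ours does not: an $O(1/t)$ error bound for each period and an exponential tail for the smallest eigenvalue. Neither is needed for the theorem.

Our bound \eqref{eq:sum} on the summed errors uses nothing about the regressors except that they are bounded and have conditional second moments bounded from below. It can therefore be applied to other policies that are based on projected least squares and have these two properties.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

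The pricing rule enters only through the following lemma, which we prove in Section~\ref{app:lemma}.

\begin{lemma}\label{lem:pricing}
Let $\lambda=\lambda_0/4$. For every $t\ge d$,
\[
\text{\rm(a)}\ \ \E_t\big[(p_{t+1}-p^*(\theta,x_{t+1}))^2\big]\le K_0\|\vartheta_t-\theta\|^2,
\qquad
\text{\rm(b)}\ \ \E_t\big[z_{t+1}z_{t+1}^\top\big]\succeq\lambda I .
\]
\end{lemma}

Put $c=R/\eta$ and define, for $t\ge0$,
\[
P_t=\Big(cI+\sum_{s=1}^tz_sz_s^\top\Big)^{-1},\qquad
S_t=\sum_{s=1}^t\ep_sz_s,\qquad
M_t=S_tS_t^\top+\frac{c^2\rho^2}{\eta}I .
\]
The potential is $\tr(P_tM_t)\ge0$. It is integrable because $\|P_t\|\le1/c$ and $S_t$ is square integrable.

First, we bound the estimation error. Let $t\ge d$ and $e=\widehat\theta_t-\theta$. The normal equations say that $(P_t^{-1}-cI)e=S_t$, that is, $e=P_tS_t+cP_te$. Hence
\[
\|e\|\le\|P_tS_t\|+c\|P_t\|\,\|e\| .
\]
Projection onto the convex set $\Theta$ gives $\|\vartheta_t-\theta\|\le\min\{\|e\|,\rho\}$. Multiplying the display by $\|\vartheta_t-\theta\|/\|e\|\le1$, we obtain
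\[
\|\vartheta_t-\theta\|\le\|P_tS_t\|+c\rho\|P_t\|,
\]
which also holds when $e=0$. Since $(v+w)^2\le(1+\eta)(v^2+w^2/\eta)$ and $\|P_t\|^2\le\tr(P_t^2)$,
\begin{equation}\label{eq:error}
\|\vartheta_t-\theta\|^2\le(1+\eta)\tr(P_t^2M_t).
\end{equation}

Second, we follow the potential through one period, updating $P_t$ and then $M_t$. Let $t\ge0$ and $z=z_{t+1}$. As $z^\top P_tz\le R/c=\eta$, the Sherman--Morrison formula gives
\[
P_t-P_{t+1}=\frac{P_tzz^\top P_t}{1+z^\top P_tz}\succeq\frac{P_tzz^\top P_t}{1+\eta}\succeq0 .
\]
For $t\ge d$, Lemma~\ref{lem:pricing}(b) then yields $\E_t[P_t-P_{t+1}]\succeq\lambda P_t^2/(1+\eta)$. The matrix $M_t$ is positive semidefinite and $\cF_t$-measurable, so by \eqref{eq:error},
\begin{equation}\label{eq:down}
\E_t\tr\big((P_{t+1}-P_t)M_t\big)\le
\begin{cases}
0,&t<d,\\
-\lambda(1+\eta)^{-2}\|\vartheta_t-\theta\|^2,&t\ge d.
\end{cases}
\end{equation}
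Given $\cF_t$ and $z$, which determine $S_t$ and $P_{t+1}$, the shock $\ep_{t+1}$ has mean zero and variance at most $\sigma^2$. Therefore
\begin{equation}\label{eq:up}
\begin{aligned}
\E_t\tr\big(P_{t+1}(M_{t+1}-M_t)\big)
&=\E_t\big[2\ep_{t+1}z^\top P_{t+1}S_t+\ep_{t+1}^2z^\top P_{t+1}z\big]\\
&\le\sigma^2\,\E_t\big[z^\top P_{t+1}z\big]
\le\sigma^2\,\E_t\log\frac{\det P_t}{\det P_{t+1}} .
\end{aligned}
\end{equation}
For the last step, take determinants in $P_t^{-1}=P_{t+1}^{-1}-zz^\top$ to get $\det P_{t+1}/\det P_t=1-z^\top P_{t+1}z$, and use $v\le-\log(1-v)$.

Finally, we add \eqref{eq:down} and \eqref{eq:up}, take expectations, and sum over $0\le t<T$. The left sides telescope to $\E\tr(P_TM_T)-\tr(P_0M_0)\ge-\tr(P_0M_0)$. Thus
\begin{equation}\label{eq:sum}
\begin{aligned}
\frac{\lambda}{(1+\eta)^2}\sum_{t=d}^{T-1}\E\|\vartheta_t-\theta\|^2
&\le\tr(P_0M_0)+\sigma^2\,\E\log\det\Big(I+\frac1c\sum_{s=1}^Tz_sz_s^\top\Big)\\
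&\le\frac{dR\rho^2}{\eta^2}+d\sigma^2\log\Big(1+\frac{\eta T}{d}\Big).
\end{aligned}
\end{equation}
Here we applied the arithmetic--geometric mean inequality to the eigenvalues of a matrix whose trace is at most $d+\eta T$. Each of the first $d$ periods contributes at most $|\beta|(u-l)^2$ to \eqref{eq:regret}. Lemma~\ref{lem:pricing}(a) and \eqref{eq:sum} bound the remaining periods, and \eqref{eq:main} follows.

It remains to compare the constants. The unit diagonal of $\Sigma$ gives $\lambda_0\le1/2$, and Assumption~\ref{ass:sep} rules out $a'=p_0=0$. Hence $d\lambda_0\le m<B$, and we can fix $\eta>0$ with $(1+\eta)^2d\lambda_0<B$. The right side of \eqref{eq:main} is then at most $C'\log T+O(1)$ with $C'=C(1+\eta)^2d\lambda_0/B<C$. So $\Delta_\theta(T)\le C\log T$ for all large $T$. \qed

\subsubsection{Proof of Lemma~\ref{lem:pricing}}\label{app:lemma}

Write $\vartheta_t=(b,g)$ and $x=x_{t+1}$. For an $\cF_t$-measurable scalar $k$ and vector $w$,
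\begin{equation}\label{eq:moment}
\E_t\big[(k+w^\top x)^2\big]=k^2+w^\top\Sigma w .
\end{equation}

(a) By \eqref{eq:price},
\[
p_{t+1}-p^*(\theta,x)=\frac{a'(b-\beta)+w^\top x}{2b\beta},\qquad w=(b-\beta)\gamma-\beta(g-\gamma).
\]
The triangle and Cauchy--Schwarz inequalities give $\|w\|^2\le(r_{\max}^2+b_{\min}^2)\|\vartheta_t-\theta\|^2$. Now apply \eqref{eq:moment}, using $(b-\beta)^2\le\|\vartheta_t-\theta\|^2$ and $b\beta\ge b_{\max}^2$.

(b) By \eqref{eq:price}, $p_{t+1}-p_0=\delta+q^\top x$ with $\delta=a'/(-2b)-p_0/2$ and $q=g/(-2b)$. Here $|\delta|\ge\delta_0/2$ by Assumption~\ref{ass:sep}, and $\|q\|^2\le r_{\max}^2/(4b_{\max}^2)$. Given $y=(y_1,y_2)\in\reals\times\reals^m$, set $w=y_1q+y_2$, so that $y^\top z_{t+1}=\delta y_1+w^\top x$. From $\|y_2\|^2\le2\|q\|^2y_1^2+2\|w\|^2$, the definition of $\lambda_0$, and \eqref{eq:moment}, in this order, we get
\[
\lambda_0\|y\|^2\le\lambda_0(1+2\|q\|^2)y_1^2+2\lambda_0\|w\|^2
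\le\delta_0^2y_1^2+w^\top\Sigma w
\le4\,\E_t\big[(y^\top z_{t+1})^2\big].
\]
This proves (b). \qed

\section{Extensions}\label{app:ext}

\subsection{Dependent covariates and shocks}

The proof also covers the martingale difference setting in Appendix~B of \citet{QB}. Keep the bound $\|x_t\|_\infty\le x_{\max}$, and replace the other distributional assumptions by
\begin{gather*}
\E_{t-1}[x_t]=0,\qquad \mu_1I\preceq\E_{t-1}[x_tx_t^\top]\preceq\mu_2I,\\
\E[\ep_t\mid\cF_{t-1},x_t,p_t]=0,\qquad \E[\ep_t^2\mid\cF_{t-1},x_t,p_t]\le\sigma^2,
\end{gather*}
with constants $0<\mu_1\le\mu_2$. Inequality \eqref{eq:up} is unchanged, and \eqref{eq:moment} holds with the conditional covariance in place of $\Sigma$. These are the only steps that used independence. Hence \eqref{eq:main} holds with $\mu_1$ and $\mu_2$ in place of $\lmin(\Sigma)$ and $\lmax(\Sigma)$.

\subsection{The condition on the incumbent price}\label{app:sep}

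This subsection supports Remark~\ref{rem:sep} and is not used in the proof. The endpoint condition printed in \citet{QB} is
\[
\frac{a'}{-b_{\max}}-p_0\ge\delta_0\qquad\text{or}\qquad p_0-\frac{a'}{-b_{\min}}\ge\delta_0 .
\]
For a mean demand $a'\ge0$, the ratio $a'/(-b)$ is nondecreasing in $b$, so exchanging $b_{\min}$ and $b_{\max}$ turns this condition into Assumption~\ref{ass:sep}. Without the exchange the regret can be linear, as the following example shows.

Take $m=1$, $a'=p_0=1$, $[b_{\min},b_{\max}]=[-1,-1/2]$, $r_{\max}=0$, $[l,u]=[0,2]$ and $\theta=(-1/2,0)$. The printed condition holds with $\delta_0=1$, and the optimal price is $3/2$. Let the shocks be independent uniform signs, let $x_t$ be uniform on $[-2h,-h]\cup[h,2h]$ with $h=\sqrt{3/7}$, and start with $p_1=p_2=2$.

Consider the event that $\ep_1=\ep_2=-1$ and $x_1x_2<0$, which has probability $1/8$. On this event, if $t\ge2$ and $p_s=1$ for $3\le s\le t$, the normal equations give
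\[
\widehat\gamma_t=\frac{\sum_{s=3}^tx_s\ep_s}{(x_1-x_2)^2/2+\sum_{s=3}^tx_s^2},
\qquad
\widehat\beta_t=-\frac32-\widehat\gamma_t\,\frac{x_1+x_2}{2}.
\]
Since $|\widehat\gamma_t|\le1/h$ and $|x_1+x_2|\le h$, we have $\widehat\beta_t\le-1$. Thus $\vartheta_t=(-1,0)$ and $p_{t+1}=1$. By induction the price stays at $1$ from period $3$ onward, at a loss of $1/8$ per period. Therefore $\Delta_\theta(T)\ge(T-2)/64$.

\end{document}
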